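# The price of degeneracy in scenario decisions of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** If a scenario problem is non-degenerate and its complexity never exceeds $d$, then the risk of the decision made from $N$ observations is dominated by a Beta$(d,N-d+1)$ distribution. Garatti and Campi showed that degeneracy can invalidate this result, and proved a weaker bound for all consistent decision maps. For optimization problems, Calafiore showed that the Beta bound is restored if $d$ is replaced by $d+1$. We prove that, for general consistent maps, an increase of order $\sqrt d$ is necessary, and that it is sufficient in the upper tail. Specifically, let the risk level $\epsilon<1/2$ satisfy $N\epsilon=d+\kappa\sqrt d$ with $1\le\kappa\le\sqrt d$. For every $\eta\in(0,1)$, we construct maps that have complexity at most $d$ on every list of observations and attain the bound of Garatti and Campi within a factor $O_\eta(\kappa^\eta)$. The Beta tail is smaller than that bound by a factor of order $\kappa$. For robust optimization with complexity at most $d$, we sharpen Calafiore's bound and find the exact worst case when $d=2$.

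**Keywords** Scenario approach · Data-driven decision-making · Degeneracy · Violator spaces · Lower bounds

**Mathematics Subject Classification** 90C15 · 90C26 · 62C05 · 05D40

## 1 Introduction

A decision made from data must also work in situations that the data did not include. The scenario approach certifies this through the *complexity*, the number of observations needed to reconstruct the decision. In many problems an upper limit on the complexity is known before any data are collected. This paper asks how much that knowledge is worth when several different subsets of the data may reconstruct the decision.

### 1.1 The scenario approach

We work in the framework of Garatti and Campi [6]. Scenarios $\delta_1,\delta_2,\ldots$ are drawn independently from a probability $\mathbb P$ on $\Delta$. Each decision $z$ is either appropriate or inappropriate for each $\delta$. Its *risk* is
$$V(z)=\mathbb P\{\delta: z\text{ is inappropriate for }\delta\}.$$
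For $m=0,1,\ldots$, a map $M_m$ returns a decision $z_m^*=M_m(\delta_1,\ldots,\delta_m)$. Measurability is assumed throughout.

**Definition 1** (consistency; Property 1 in [6]) The maps $M_m$ are *consistent* if:

1. the order of the scenarios does not affect the decision;
2. the decision is unchanged when one appends scenarios for all of which it is appropriate;
3. the decision changes when one appends scenarios for at least one of which it is inappropriate.

A *support list* is a sub-list that gives the same decision as the whole list and is minimal with this property. The complexity $s_m^*$ is the least length of a support list. A problem is *non-degenerate* if, for every $m$, the support list is almost surely unique. It has *complexity bounded by $d$* if $s_m^*\le d$ almost surely for every $m$.

The basic example is robust optimization:
$$\min_{x\in\mathcal X}c(x)\quad\text{subject to: }x\in\mathcal X_{\delta_1}\cap\cdots\cap\mathcal X_{\delta_m}.\tag{1}$$
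Here $x$ is appropriate for $\delta$ if $x\in\mathcal X_\delta$. We assume that a solution $x_m^*$ exists for every list, including the empty one, with ties broken by a fixed total order. Convexity is not assumed.

Given $N$ and $\epsilon\in(0,1)$, write
$$b_j=\binom Nj\epsilon^j(1-\epsilon)^{N-j},\qquad B_k=\sum_{j<k}b_j.$$
Thus $B_k$ is the probability that a Beta$(k,N-k+1)$ variable exceeds $\epsilon$.

### 1.2 The results of [6] and the question they leave

The classical result goes back to [3, 4]. See [6, Corollary 8] and, for general decision maps, [2, Sect. 2.4].

**Theorem 1** (Beta bound) *For a consistent, non-degenerate problem with complexity bounded by $d\le N$, it holds that $\mathbb P^N\{V(z_N^*)>\epsilon\}\le B_d$.*

Without non-degeneracy, one has the following result.

**Theorem 2** (Theorem 3 in [6]) *For consistent maps and any $[0,1]$-valued function $\epsilon(k)$, it holds that $\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\gamma^*$. Here $\gamma^*$ is the infimum of $\xi(1)$ over the polynomials $\xi$ of degree at most $N$ such that*
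$$\frac{\xi^{(k)}(t)}{k!}\ge\binom Nk t^{N-k}\mathbf 1_{t<1-\epsilon(k)},\qquad t\in[0,1],\quad k=0,\ldots,N.$$

From now on, $\gamma^*$ refers to the choice $\epsilon(k)=\epsilon$ for $k\le d$ and $\epsilon(k)=1$ for $k>d$. Define
$$W_{N,d}(\epsilon)=\sup\ \mathbb P^N\{V(z_N^*)>\epsilon\},$$
where the supremum is over all consistent problems with complexity bounded by $d$. The Beta bound is attained [3], so
$$B_d\le W_{N,d}(\epsilon)\le\gamma^*.\tag{2}$$

The "lyrebird tail" example in [6, Sect. 3.2] shows that the first inequality can be strict for $N=d=2$. There is also reason to suspect the second inequality. Indeed, $\gamma^*$ bounds the probability of $\{s_N^*\le d,\ V(z_N^*)>\epsilon\}$ for *all* consistent maps, so it does not exploit the fact that complexities above $d$ never occur. The question is where the truth lies in (2).

### 1.3 The role of optimization

Calafiore [2] recently studied *ordered* rules, a class that includes (1). He proved that these satisfy
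$$\mathbb P^N\{s_N^*\le d,\ V(z_N^*)>\epsilon\}\le B_{d+1}.$$
For ordered rules with complexity bounded by $d\ge2$, he placed the worst-case probability in the interval
$$[\,B_d+\pi_d b_d,\ \ B_d+b_d\,].\tag{3}$$
The Turán density $\pi_d$ is the limiting largest fraction of the $d$-subsets of a large set that can be chosen without choosing all $d$-subsets of any $(d+1)$-set. In particular, $\pi_2=1/2$.

In optimization, then, degeneracy costs at most one degree of freedom in the Beta distribution. A cyclic rule in [2, Proposition 2] violates the bound $B_{d+1}$ on the joint event above. That rule has a unique support list, so by Theorem 1 its complexity cannot be bounded by $d$. It therefore gives no information on $W_{N,d}$.

### 1.4 The contribution of this paper

Section 2 shows that, for consistent maps, the truth is near the *upper* end of (2) when $\epsilon<1/2$ and $d+\sqrt d\le N\epsilon\le2d$. As a consequence, the upper tail of the risk requires $\Theta(\sqrt d)$ additional degrees of freedom.

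Section 3 returns to robust optimization. It lowers the upper end of (3) for every $d\ge2$ and closes the interval for $d=2$. The proofs are in Sect. 4.

## 2 Scenario decisions with bounded complexity

We consider the range
$$0<\epsilon<\tfrac12,\qquad N\epsilon=d+\kappa\sqrt d,\qquad1\le\kappa\le\sqrt d.\tag{4}$$

**Theorem 3** (decision theory) *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, under (4),*
$$c_\eta\,\kappa^{-\eta}\sqrt d\;b_d\ \le\ W_{N,d}(\epsilon)\ \le\ \gamma^*\ \le\ 7\sqrt d\;b_d.\tag{5}$$
*Moreover, $W_{N,d}(\epsilon)\ge c_\eta\kappa^{1-\eta}B_d$. The lower bounds remain valid if the maps must have complexity at most $d$ on every list and must return decisions that are appropriate for all observed scenarios.*

*Proof* See Sect. 4.1.

**Theorem 4** (additional degrees of freedom) *Let $r\ge0$ be an integer.*

1. *If $r\ge7\sqrt d$ and $N\epsilon\ge d+r$, then $W_{N,d}(\epsilon)\le B_{d+r}$.*
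2. *There is an absolute constant $\kappa_0\ge1$ such that, under (4) with $\kappa\ge\kappa_0$, one has $W_{N,d}(\epsilon)>B_{d+r}$ whenever $r\le\sqrt d/\kappa$.*

*Proof* See Sect. 4.2.

### 2.1 On the meaning of Theorems 3 and 4

Take $\kappa=\kappa_0$ in part 2. For large $d$, the least $r$ such that $W_{N,d}(\epsilon)\le B_{d+r}$ throughout the range $N\epsilon\ge d+r$ then lies between $\sqrt d/\kappa_0$ and $\lceil7\sqrt d\rceil$.

This effect appears at a confidence level that does not depend on $d$. With $\kappa$ fixed, $d\to\infty$ and $\epsilon\to0$, one has $\sqrt{2\pi d}\,b_d\to e^{-\kappa^2/2}$, so the probabilities in (5) stay bounded away from zero. At the other end of (4), where $N\epsilon=2d$, the Beta bound understates the worst case by a factor $d^{1/2-o(1)}$.

Two limitations should be noted. We do not determine whether the factor $\kappa^{-\eta}$ can be removed. Also, our constants $c_\eta$ are extremely small, so the theorems describe growth rates and do not give useful numerical corrections. The next example shows that one extra degree of freedom already fails at $d=2$.

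### 2.2 An example

Let $\epsilon<\epsilon'\le2/3$. Take two circles of circumference 1, each carrying probability $3\epsilon'/4$ uniformly. Every decision is appropriate for the scenarios outside the circles.

If two observed points on the same circle are at distance at least $1/3$, return a decision that is appropriate for everything. Otherwise, the observations on each non-empty circle lie in a unique arc $[a,a+1/3)$ that starts at an observation. Return these arcs, and declare the decision inappropriate on the rest of the two circles.

These maps are consistent, and two scenarios always reproduce the decision. When two arcs are returned, the risk is $\epsilon'$. This happens with probability
$$N(N-1)(3\epsilon'/4)^2(1-\epsilon')^{N-2}.$$
Letting $\epsilon'\downarrow\epsilon$ gives $W_{N,2}(\epsilon)\ge\frac98b_2$, which exceeds $B_3$ for all large $N$.

### 2.3 A comparison with earlier constructions

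Consistent maps induce the violator spaces of [7]. The bound $\gamma^*$ is closely related to Tuza's inequality for weakly cross-intersecting set pairs [10]. In that setting, Király, Nagy, Pálvölgyi and Visontai [8] gained an asymptotic factor 2 over the binomial construction. Their construction and [2, Proposition 2] are the closest precedents we know for the example above. The use of Turán systems to shorten support lists also appears in [2].

A set-pair construction prescribes decisions only on some samples. Theorem 3 needs an unbounded gain, and it also needs a consistent decision of complexity at most $d$ on *every other sample*. Lemma 1 below supplies the gain. Lemma 2 makes the second requirement attainable.

## 3 Robust scenario optimization

For problem (1), a full additional degree of freedom is never needed.

**Theorem 5** (robust optimization) *Suppose that (1) has complexity bounded by $d\ge2$. For every $N\ge d$ and $\epsilon\in(0,1)$,*
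$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_d+\theta_db_d,\qquad\theta_2=\frac12,\quad\theta_d=\frac d{d+1}\ \ (d\ge3).\tag{6}$$
*For $d=2$, the right-hand side is the exact supremum over all such problems.*

*Proof* See Sect. 4.3.

The supremum for $d=2$ is approached by the lyrebird tail example of [6], mixed with scenarios that impose no constraint.

**Remark 1** Calafiore's lower bound in (3) applies within the class (1). Take $n$ equally likely atoms of total probability $\epsilon'>\epsilon$, and a smallest family $\mathcal T$ of $d$-sets of atoms such that every $(d+1)$-set contains a member of $\mathcal T$. Let $\mathcal X$ consist of the set of all atoms and of the sets that contain no member of $\mathcal T$. Minimize cardinality subject to containing the observed atoms, and let $n\to\infty$ and then $\epsilon'\downarrow\epsilon$.

Pikhurko [9, Theorem 1.1] proved that $1-\pi_d\le6.239/(d+1)$. Hence the best coefficient in (6) is $1-\Theta(1/d)$, uniformly in $N$ and $\epsilon$. We do not determine it exactly for $d\ge3$.

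## 4 Proofs

### 4.1 Proof of Theorem 3

*Outline.* The decision inspects a region of probability slightly above $\epsilon$. It records the scenarios found there and rejects the rest of the region. We want this region to contain just under $d$ scenarios unusually often. To achieve this, we omit one block at each of several scales, choosing the omitted blocks so that the count approaches its target.

When no suitable choice exists, more blocks must be inspected, and this could push the complexity above $d$. We compensate by giving up the inspection of a *reserve* block. The decision then retains only one property of that block, which half of its points suffice to verify.

*Binomial estimates.* We have
$$\frac{b_j}{b_{j-1}}=1+\frac{(N+1)\epsilon-j}{j(1-\epsilon)}.\tag{7}$$
Every integer $j>d-\sqrt d$ is at least $d/2$. Under (4), it follows that
$$\frac{b_j}{b_{j-1}}\ge1+\frac\kappa{\sqrt d}\ \ (1\le j\le d),\qquad\frac{b_j}{b_{j-1}}\le1+\frac{12\kappa}{\sqrt d}\ \ (d-\sqrt d<j\le N).\tag{8}$$
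Summing a geometric series gives an upper bound on $B_d$. Keeping only the last $\lceil\sqrt d/\kappa\rceil$ terms gives a lower bound:
$$e^{-24}\frac{\sqrt d}\kappa b_d\le B_d\le\frac{\sqrt d}\kappa b_d.\tag{9}$$
In particular, the inequality $W_{N,d}(\epsilon)\ge c_\eta\kappa^{1-\eta}B_d$ follows from (5).

*The upper bound.* This part needs only $N\epsilon\ge d$. Let $m=\lfloor d/\epsilon\rfloor$, so that $d\le m\le N$. The ratio $\binom Nk/\binom mk$ is non-decreasing in $k\le d$. Hence
$$\xi(t)=\frac{\binom Nd}{\binom md}(1-\epsilon)^{N-m}\,t^m$$
is feasible in Theorem 2 (compare [2, Eq. (17)]). Its value at 1 is $b_d/\Pr\{\mathrm{Bin}(m,\epsilon)=d\}$.

Since $d<(m+1)\epsilon<d+1$, the mode of this binomial distribution is $d$. Its variance is at most $d$, so by Chebyshev's inequality at most $5\sqrt d$ integers carry probability at least $3/4$. The mode therefore has probability at least $1/(7\sqrt d)$, and $\gamma^*\le7\sqrt d\,b_d$.

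The lower bound rests on two lemmas.

**Lemma 1** (choosing a block to omit) *Let $Q\ge3$ be an integer and $A=\lceil\sqrt{2\ln Q}\rceil$. There are an integer $n_1$ and sets $E_1,\ldots,E_{n_1}\subseteq\mathbb R^{n_1}$, each a finite union of products of intervals, such that:*

- *(a) membership in $E_u$ does not depend on coordinate $u$;*
- *(b) if $x\in E_u\cap E_v$ and $u\ne v$, then $2/Q\le|x_u-x_v|\le2A$;*
- *(c) the standard Gaussian measures of the $E_u$ sum to at least $Q/12$.*

*Proof* We use Pippenger's theorem [1, Theorem 4.7.1]. Consider $Q$-uniform hypergraphs, with $Q$ fixed, that have $h$ vertices and no isolated vertex. Suppose that $g\to\infty$ and that:

- all degrees are $O(g)$;
- all but $o(h)$ degrees are $(1+o(1))g$;
- any two vertices share $o(g)$ edges.

Then $(1+o(1))h/Q$ edges cover all vertices. Discarding the $o(h)$ edges of this cover that meet another one leaves $(1-o(1))h/Q$ disjoint edges.

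Let $\Sigma=\{0,\ldots,Q-1\}$. A *line in direction $u$* is a set of $Q$ words of $\Sigma^n$ that agree outside position $u$. Take as vertices the pairs $(y,a)$ in which the letter $a$ occurs in the word $y$. To a line $\ell$ in direction $u$, associate the edge $\{(y,y_u):y\in\ell\}$.

The degree of $(y,a)$ is the number of occurrences of $a$ in $y$, and two vertices share at most one edge. By the law of large numbers, the theorem applies as $n\to\infty$, with $g=n/Q$ and $h=(1-o(1))Q^{n+1}$. For some $n=n_1$ we obtain at least $Q^n/3$ lines with disjoint edges. If two of these lines, in directions $u\ne v$, pass through $y$, then $y_u\ne y_v$.

Classify these lines by two parities: that of the number of zeros among their fixed letters, and that of the sum of those letters. Keep the largest class, which has at least $Q^n/12$ lines. For two retained lines through $y$, the first parity shows that $y_u$ and $y_v$ are both zero or both non-zero. They are distinct, so both are non-zero. The second parity gives $|y_u-y_v|\ge2$.

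Now partition $\mathbb R$ into $Q$ sets of Gaussian measure $1/Q$. The set labelled 0 is $\{|t|>t_0\}$, where $t_0\le A$ by the Gaussian tail bound. The sets labelled $1,\ldots,Q-1$ are consecutive subintervals of $[-t_0,t_0]$, each of length at least $\sqrt{2\pi}/Q$.

Let $E_u$ consist of the vectors whose word of labels lies on a retained line in direction $u$. Properties (a) and (b) follow. Each line contributes $Q^{-(n-1)}$ to the sum in (c), which proves (c). □

**Lemma 2** (reserve blocks) *For every $\rho>0$ there is an integer $n_2$ such that the following holds for all large $\lambda$. Put $\mu=\lceil\lambda+\sqrt\lambda/\rho\rceil$. One can declare certain finite subsets of an interval of length $\lambda$ to be* marked*, in such a way that:*

- *(a) supersets of marked sets are marked, and so are all sets with at least $\mu$ points;*
- *(b) every marked set has a marked subset with at most $\lceil\mu/2\rceil$ points;*
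- *(c) among $n_2$ independent unit-rate Poisson samples on the interval, with probability at least $1/9$ exactly one is marked and its size differs from $\mu$ by less than $\rho\sqrt\lambda$.*

*Proof* Divide the interval into $n=\mu^3$ equal cells, and put $k=\lceil\mu/2\rceil$. Select each $k$-set of cells independently with probability $\mu\ln n/\binom\mu k$. The expected number of $\mu$-sets that contain no selected set is at most $n^\mu e^{-\mu\ln n}=1$. Add one $k$-subset of each of them. Some outcome yields a family $\mathcal T$ that has a member inside every $\mu$-set and satisfies
$$|\mathcal T|\Big/\binom nk\le(1+\mu\ln n)\Big/\binom\mu k.$$

Mark a set if two of its points share a cell, or if its occupied cells include a member of $\mathcal T$. This gives (a) and (b).

For $j\le\mu$ we have $\binom jk/\binom\mu k\le2^{-(\mu-j)}$. Thus $j$ independent uniform points form a marked set with probability at most
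$$1/\mu+2^{-(\mu-j)}(1+\mu\ln n).$$
This tends to zero uniformly over $j\le\mu-\lambda^{1/4}$. For a Poisson sample, the events "marked" and "at least $\mu$ points" therefore differ by an event of probability $o(1)$.

Let $\bar\Phi$ be the Gaussian upper tail and $p=\bar\Phi(1/\rho)<1/2$. By the central limit theorem, the probability of being marked tends to $p$. The probability of being marked and having the size required in (c) tends to $p-\bar\Phi(1/\rho+\rho)\ge(1-e^{-1})p$. With $n_2=\lfloor1/p\rfloor$, the probability in (c) has limit at least
$$n_2(1-e^{-1})p(1-p)^{n_2-1}\ge\frac{1-e^{-1}}{2e}>\frac19.\qquad\square$$

**Step 1. [constants and blocks]** Choose $Q$ so large that $K=5AQ$ satisfies
$$Q/120\ge K^{1-\eta}.\tag{10}$$
Take $n_1$ from Lemma 1, and take $n_2$ from Lemma 2 with $\rho=1/(4K\sqrt{n_1})$. Next choose $D$, and then $C$, such that
$$\frac{16n_1^2(n_1+n_2)}{D^2}\le\frac Q{117}-\frac Q{120},\qquad C\ge6A+2(n_1+n_2)D,\qquad C^2\ge4n_1(1+16n_2).$$
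Finally, choose an integer $w_0>\max\{C,32Kn_1n_2\}$ that is large enough for Lemma 2 to apply when $\lambda\ge w_0^2$, and for the two limit estimates in Step 5 to hold. All these constants depend only on $\eta$.

Put $w=w_0\lceil\sqrt d/\kappa\rceil$, so that
$$\sqrt d/\kappa\le w\le2w_0\sqrt d/\kappa.\tag{11}$$

Suppose first that $CKw>\sqrt d$, which implies $\kappa<2CKw_0$. Sample uniformly from an interval. Record the $d$ leftmost distinct observations and reject all other points to the left of the last one. If there are fewer than $d$, record them all and reject everything else. These maps have the properties required in the theorem, and their risk exceeds $\epsilon$ with probability $B_d$. Since $\kappa$ is bounded, (9) gives the lower bound in (5).

Otherwise, let $L\ge1$ be the largest integer with $CK^Lw\le\sqrt d$, and put
$$\sigma_k=wK^{L+1-k}\quad(1\le k\le L+1),\qquad\lambda_k=16n_1\sigma_k^2,\qquad\mu_k=\lambda_k+16Kn_1\sigma_k.$$
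Then $\mu_k$ is the threshold of Lemma 2 for $\lambda_k$, and $\rho\sqrt{\lambda_k}=\sigma_{k+1}$.

We use the following disjoint intervals, called *blocks*. Each has an integer *cap*.

| Blocks | Length of each | Cap |
|---|---|---|
| Optional blocks $J_{k,1},\ldots,J_{k,n_1}$ at level $k=1,\ldots,L$ | $\sigma_k^2$ | $2\sigma_k^2$ |
| $n_2$ reserve blocks at level $k=1,\ldots,L$ | $\lambda_k$ | $\mu_k+\sigma_{k+1}$ |
| One base block $J_0$ | $\ell_0$ | $\ell_0+\sigma_1^2$ |

The length $\ell_0$ is chosen so that omitting one optional block per level leaves total length exactly $d$. The optional and reserve blocks have total length at most $2n_1(1+16n_2)\sigma_1^2\le d/2$. Hence $d/2\le\ell_0\le d$, and all blocks together have length at most $3d/2$.

Fix $\epsilon'\in(\epsilon,1/2]$. Place the blocks in an interval $\Delta$ of length $d/\epsilon'$, and let $\mathbb P$ be uniform on $\Delta$.

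**Step 2. [the decision maps]** The decision depends only on the set $S$ of distinct observed scenarios. It assigns one of three statuses to each block. Each status imposes a condition on finite sets $S'\subseteq\Delta$.

- *Free.* There is no condition.
- *Released.* The part of $S'$ in the block must be marked. This status is used only for reserve blocks in which $S$ is marked.
- *Inspected.* Scan the block from the left until the number of points of $S$ reaches the cap or the block ends. Record the scanned segment and the points of $S$ in it. The set $S'$ must have exactly these points in that segment.

The decision $z$ consists of the statuses and the recorded data. Let $\mathcal C(z)$ be the family of finite sets that satisfy all its conditions, so that $S\in\mathcal C(z)$. The decision is inappropriate exactly for the unrecorded points of the scanned segments. In particular, it is appropriate for every point of $S$.

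Write $\nu(J)$ for the minimum of $|S\cap J|$ and the cap of $J$. Inspection determines $\nu(J)$. By Lemma 2(a), it also determines whether a reserve block is marked.

The statuses are assigned in stages.

*Stage 0.* This stage succeeds if every level $k$ has exactly one marked reserve block, which we then call $R_k$. If it fails, inspect all reserve blocks, leave the other blocks free, and stop.

Suppose that Stage 0 succeeds. Call $R_k$ *regular* if $|\nu(R_k)-\mu_k|<\sigma_{k+1}$. Let $F$ be the sum of $\nu(J)$ over the base block and the unmarked reserve blocks. Define
$$U_k=\Big\{u:\Big(\frac{\nu(J_{k,i})-\sigma_k^2}{\sigma_k}\Big)_{i=1}^{n_1}\in E_u\Big\},\qquad H_k(u)=\sum_{i\ne u}\nu(J_{k,i}).$$
Put $\tilde H_k=H_k(\min U_k)$, or $\tilde H_k=H_k(1)$ if $U_k$ is empty. By Lemma 1, neither $H_k(u)$ nor the condition $u\in U_k$ depends on the points in $J_{k,u}$. Moreover,
$$10A\sigma_{k+1}\le|H_k(u)-H_k(v)|\le2A\sigma_k\qquad\text{for distinct }u,v\in U_k.\tag{12}$$

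The following quantity predicts the final count once the first $k$ omissions have been chosen:
$$T_k(v_1,\ldots,v_k)=F+\sum_{l<k}\nu(R_l)+\sum_{l\ge k}\mu_l+\sum_{l\le k}H_l(v_l)+\sum_{l>k}\tilde H_l.$$
All level indices in these sums lie in $\{1,\ldots,L\}$. The target is $d_0=d-(4A+1)w$.

*Stage $k$, for $k=1,\ldots,L$.* Suppose that $u_1,\ldots,u_{k-1}$ have been selected. The stage succeeds if $R_{k-1}$ is regular (no requirement when $k=1$) and some $u_k\in U_k$ satisfies
$$|T_k(u_1,\ldots,u_k)-d_0|\le4A\sigma_{k+1}.\tag{13}$$
By (12), there is at most one such $u_k$, and we select it. If the stage fails, leave $J_{l,u_l}$ free for $l<k$, release $R_k$, inspect all other blocks, and stop.

If all stages succeed, leave $J_{l,u_l}$ free for every $l$ and inspect all other blocks.

**Step 3. [consistency]** We first show that accuracy at a fine scale forces the choices at all coarser scales.

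*Claim.* Suppose that Stage 0 succeeds, that $R_1,\ldots,R_{p-1}$ are regular, and that $v_l\in U_l$ for $l\le p$. If $v_1,\ldots,v_p$ satisfy (13) at level $p$, then Stages $1,\ldots,p$ succeed and select $v_1,\ldots,v_p$.

To see this, evaluate each $T_k$ at the $v_l$. For $k<p$, regularity and (12) give
$$|T_k-T_{k+1}|\le|\mu_k-\nu(R_k)|+|\tilde H_{k+1}-H_{k+1}(v_{k+1})|\le3A\sigma_{k+1}.$$
Since $4A\sigma_{k+2}\le A\sigma_{k+1}$, inequality (13) at level $k+1$ implies (13) at level $k$. It therefore holds at all levels up to $p$, and uniqueness of each selection proves the claim.

Let $z$ be the decision for $S$. We show that every $S'\in\mathcal C(z)$ also gives $z$. The sets $S$ and $S'$ have the same marked blocks, which settles the case in which Stage 0 fails.

Otherwise, let $p\ge0$ be the last successful stage for $S$. The capped counts of $S$ and $S'$ agree, except possibly in the blocks $J_{l,u_l}$ for $l\le p$ and, when $p<L$, in $R_{p+1}$.

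If $p\ge1$, these exceptions do not affect the conditions $u_l\in U_l$, the regularity of $R_1,\ldots,R_{p-1}$, or the value of $T_p(u_1,\ldots,u_p)$. By the claim, the first $p$ stages make the same selections for $S'$. If $p<L$, the test at Stage $p+1$ involves none of the exceptional counts, so it fails for $S'$ too. Thus $S'$ gives the same statuses and the same recorded data.

Adding to $S$ points for which $z$ is appropriate keeps the set in $\mathcal C(z)$, because supersets of marked sets are marked. The decision is then unchanged. Adding any point for which $z$ is inappropriate takes the set out of $\mathcal C(z)$, so the decision changes. The maps are consistent.

**Step 4. [complexity]** Keep the recorded points and, if $R_k$ is released, a marked subset of $S\cap R_k$ with at most $\lceil\mu_k/2\rceil$ points. The resulting set lies in $\mathcal C(z)$ and hence reproduces $z$. We bound its size in each of the three cases.

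If Stage 0 fails, the size is at most $n_2\sum_k(\mu_k+\sigma_{k+1})\le2n_2\sum_k\lambda_k\le d$.

If all stages succeed, the size is $T_L-\mu_L+\nu(R_L)\le d_0+4Aw+w=d$.

Suppose that Stage $k\ge1$ fails, and put
$$G_k=F+\sum_{l<k}\big(\nu(R_l)+H_l(u_l)\big)+\sum_{l\ge k}\mu_l.$$
For $k\ge2$, the success of Stage $k-1$ gives $G_k\le T_{k-1}+\sigma_k\le d+5A\sigma_k$. For $k=1$, recall that an unmarked block at level $l$ has fewer than $\mu_l$ points. This gives
$$G_1\le\ell_0+\sigma_1^2+n_2\sum_l\mu_l\le d+\sigma_1^2+32Kn_1n_2\sigma_1.$$
In both cases $G_k\le d+2\sigma_k^2$. The size of the retained set is therefore at most
$$\begin{aligned}
&G_k-\lfloor\mu_k/2\rfloor+\sum_{l>k}\big(\nu(R_l)-\mu_l\big)+\sum_{l\ge k}\sum_i\nu(J_{l,i})\\
&\qquad\le d+2\sigma_k^2-8n_1\sigma_k^2+\sigma_k^2+3n_1\sigma_k^2\le d.
\end{aligned}$$
The complexity is thus at most $d$ on every list.

**Step 5. [risk]** For $\mathbf u=(u_1,\ldots,u_L)$, let $\Lambda_{\mathbf u}$ be the union of all blocks other than the $J_{k,u_k}$. It has length $d$ and probability $\epsilon'$. Let $\mathcal G_{\mathbf u}$ be the event that:

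- (G1) every level has exactly one marked reserve block, and that block is regular;
- (G2) $u_k\in U_k$ for every $k$;
- (G3) for every $k$, the number of points in each level-$k$ block other than $J_{k,u_k}$ is within $D\sigma_k$ of the length of the block;
- (G4) the number $j$ of points in $\Lambda_{\mathbf u}$ satisfies $|j-d_0|\le w$.

This event depends only on $S\cap\Lambda_{\mathbf u}$. On it, $d-6Aw\le j\le d$. Given (G1)–(G3), condition (G4) asks that $|S\cap J_0|$ be one of $2w+1$ consecutive integers. Each of them differs from $\ell_0$ by at most
$$6Aw+2(n_1+n_2)D\sigma_1\le C\sigma_1\le\sqrt d.\tag{14}$$

Since $\sigma_k>C>D$, no block in $\Lambda_{\mathbf u}$ reaches its cap on $\mathcal G_{\mathbf u}$. Consequently $|T_L(\mathbf u)-j|=|\mu_L-\nu(R_L)|<w$, and (13) holds at level $L$. By the claim in Step 3, all stages succeed and select $\mathbf u$. The events $\mathcal G_{\mathbf u}$ are therefore disjoint. On each of them the whole of $\Lambda_{\mathbf u}$ is scanned, so the risk is $\epsilon'$.

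We first estimate their probability under the law $\mathsf P$ of a unit-rate Poisson process, for which the blocks are independent. By Lemma 1(c) and the central limit theorem, $\sum_u\mathsf P\{u\in U_k\}\ge Q/13$ when $w_0$ is large. Now sum over $u_k$ the probability that (G1)–(G3) hold at level $k$. By Lemma 2(c) and Chebyshev's inequality, the sum is at least
$$\frac Q{13}\cdot\frac19-n_1(n_1+n_2)\frac{16n_1}{D^2}\ge\frac Q{120}.$$

By Stirling's formula and (14), each admissible value of $|S\cap J_0|$ has probability at least $c_0/\sqrt d$ when $w_0$ is large. Here $c_0>0$ is an absolute constant. Using (10), we obtain
$$\sum_{\mathbf u}\mathsf P(\mathcal G_{\mathbf u})\ge c_0K^{(1-\eta)L}\,w/\sqrt d.\tag{15}$$

Conditionally on having $j$ points in $\Lambda_{\mathbf u}$, these points are independent and uniform under both $\mathsf P$ and $\mathbb P^N$. The conditioning event has probability $e^{-d}d^j/j!\le1/\sqrt d$ under $\mathsf P$, and probability $\binom Nj(\epsilon')^j(1-\epsilon')^{N-j}$ under $\mathbb P^N$. Transferring (15) to $\mathbb P^N$ and letting $\epsilon'\downarrow\epsilon$ gives
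$$W_{N,d}(\epsilon)\ge c_0K^{(1-\eta)L}\,w\min_{d-6Aw\le j\le d}b_j.$$

Since $6Aw<\sqrt d$, estimates (8) and (11) show that the minimum is at least $e^{-144Aw_0}b_d$. The maximality of $L$ gives $K^L>\sqrt d/(CKw)$, and hence
$$K^{(1-\eta)L}w\ge\frac{\sqrt d}{CK}\Big(\frac w{\sqrt d}\Big)^\eta\ge\frac{\sqrt d\,\kappa^{-\eta}}{CK}.$$
This proves the lower bound in (5). □

### 4.2 Proof of Theorem 4

If $N\epsilon\ge d+r$, then (7) gives $b_j\ge b_d$ for $d\le j<d+r$. Hence $B_{d+r}\ge rb_d\ge7\sqrt d\,b_d$. The upper bound in Sect. 4.1 required only $N\epsilon\ge d$, so part 1 follows.

Under (4), with $r\le\sqrt d/\kappa$, estimates (8) and (9) give
$$B_{d+r}\le B_d+re^{12}b_d\le(1+e^{12})\kappa^{-1}\sqrt d\,b_d.$$
Theorem 3 with $\eta=1/2$ gives $W_{N,d}(\epsilon)\ge c_{1/2}\kappa^{-1/2}\sqrt d\,b_d$. This exceeds the previous bound once $\kappa$ is larger than an absolute constant, which proves part 2. □

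### 4.3 Proof of Theorem 5

We count samples by counting dimensions. The use of a subspace in general position follows the algebraic proofs of the skew set-pair inequality, such as [5]. Without the subtracted term in (17) below, the count gives the upper end of (3). The bound on the complexity is what forces that term to be large.

**Step 1. [a finite population]** Draw $n$ independent scenarios. Almost surely, all their sub-lists have complexity at most $d$. List the distinct solutions of these sub-lists as $x_1,\ldots,x_p$, from best to worst. Let $Y_i$ be the set of indices of the constraints that $x_i$ violates. The solution for an index set $S$ is the first $x_i$ such that $S\cap Y_i=\emptyset$, and we call this $i$ the *rank* of $S$. Put $q=\lceil\epsilon n\rceil$. Call $i$ *risky* if $|Y_i|\ge q$, and *safe* otherwise.

Let $\mathsf R=\mathbb R[y_1,\ldots,y_n]$, with homogeneous parts $\mathsf R_e$. The rank of a monomial is the rank of the index set of its variables. The monomials of rank greater than $i$ span an ideal $I_i$, and
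$$I_0=\mathsf R,\qquad I_i=I_{i-1}\cap(y_t:t\in Y_i),\qquad I_p=0.$$
Write $I_{i,e}$ for the part of $I_i$ of degree $e$, and put $\mathsf V_i=I_{i,d}$. By the bound on the complexity, every monomial of degree $e\ge d$ has a divisor of degree $d$ with the same rank. Thus $I_{i,e}=\mathsf R_{e-d}\mathsf V_i$.

Choose a subspace $\mathsf T_1\subseteq\mathsf R_1$ of dimension $n-q$ in general position, so that together with any $q$ variables it spans $\mathsf R_1$. Let $\mathsf T$ be the algebra it generates. For risky $i$, every form is congruent to a form in $\mathsf T$ modulo $(y_t:t\in Y_i)$. Therefore
$$I_{i-1,e}=\mathsf T_{e-d}\mathsf V_{i-1}+I_{i,e}\qquad(i\text{ risky},\ e\ge d).\tag{16}$$

Let $\mathsf U$ be the algebra generated by a complement of $\mathsf T_1$ in $\mathsf R_1$, so that $\mathsf R=\mathsf T\otimes\mathsf U$. A bar denotes the homomorphism $\mathsf R\to\mathsf U$ that sets $\mathsf T_1$ to zero. Put
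$$g_i=\dim(\mathsf T_{N-d}\mathsf V_{i-1}/\mathsf T_{N-d}\mathsf V_i),\qquad a_i=\dim(\bar{\mathsf V}_{i-1}/\bar{\mathsf V}_i),\qquad a=\sum_{i\text{ safe}}a_i.$$

By (16), a risky $i$ is the rank of at most $g_i$ monomials of degree $N$. The $g_i$ sum to the dimension of
$$\mathsf T_{N-d}\mathsf R_d=\bigoplus_{j\le d}\mathsf T_{N-j}\otimes\mathsf U_j.$$
Projection onto the summand $j=d$ maps $\mathsf T_{N-d}\mathsf V_i$ onto $\mathsf T_{N-d}\otimes\bar{\mathsf V}_i$. Hence $g_i\ge a_i\dim\mathsf T_{N-d}$ for every $i$. It follows that the number of $N$-element index sets of risky rank is at most
$$\sum_{j\le d}\dim\mathsf T_{N-j}\dim\mathsf U_j-a\dim\mathsf T_{N-d}.\tag{17}$$

**Step 2. [the subtracted term]** We show that
$$a\ge(1-\theta_d)\dim\mathsf U_d.\tag{18}$$
For risky $i$, equation (16) with $e=d+1$ gives $\mathsf U_1\bar{\mathsf V}_{i-1}=\mathsf U_1\bar{\mathsf V}_i$. For safe $i$, the dimensions of these two spaces differ by at most $qa_i$. Summing over $i$ gives
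$$qa\ge\dim\mathsf U_{d+1}=\frac{q+d}{d+1}\dim\mathsf U_d,$$
which proves (18) for $d\ge3$.

Now let $d=2$. Suppose that $y_sy_t$ has risky rank $i$, and let $r\in Y_i$. The monomial $y_sy_ty_r$ has rank greater than $i$, so $y_sy_r$ or $y_ty_r$ lies in $\mathsf V_i$. Also, the forms $\bar y_r$ with $r\in Y_i$ span $\mathsf U_1$. Write $(\bar{\mathsf V}_i:f)=\{h\in\mathsf U_1:fh\in\bar{\mathsf V}_i\}$. We have shown the following property.

(P) For risky $i$, the space $\bar{\mathsf V}_{i-1}$ is spanned by $\bar{\mathsf V}_i$ and by products $fg$ of linear forms such that $(\bar{\mathsf V}_i:f)+(\bar{\mathsf V}_i:g)=\mathsf U_1$.

We prove by induction on $q=\dim\mathsf U_1$ that every decreasing chain of subspaces from $\mathsf U_2$ to 0 with property (P) has $a\ge q(q+1)/4$. If no risky step is a strict inclusion, then $a=q(q+1)/2$. This includes the case $q=0$.

Otherwise, take the last strict risky step $i$, and a product $fg\notin\bar{\mathsf V}_i$ as in (P). We may assume that $\dim(\bar{\mathsf V}_i:f)\ge q/2$. Pass to the quotient of $\mathsf U$ by the non-zero form $f$. This leaves $q-1$ variables, preserves (P), and increases no $a_l$. It lowers $\dim\bar{\mathsf V}_i$ by at least $q/2$.

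Both before and after taking the quotient, $\dim\bar{\mathsf V}_i$ equals the sum of the $a_l$ over safe $l>i$. The induction hypothesis now gives
$$a\ge\frac{q(q-1)}4+\frac q2=\frac{q(q+1)}4,$$
which is (18) for $d=2$.

**Step 3. [the limit and sharpness]** By exchangeability, (17) divided by $\binom nN$, with $a$ replaced by its lower bound (18), bounds the probability that $x_N^*$ violates at least $q$ of the $n$ constraints. By the law of large numbers and Fatou's lemma, the lower limit of this probability as $n\to\infty$ is at least $\mathbb P^N\{V(x_N^*)>\epsilon\}$. Since
$$\dim\mathsf T_{N-j}\dim\mathsf U_j\Big/\binom nN\longrightarrow b_j,$$
inequality (6) follows.

For sharpness when $d=2$, use the lyrebird tail problem [6, Example 1]. Its complexity is bounded by 2, and each scenario has one of two equally likely signs. Its risk is 0 if two distinct observed scenarios have the same sign, and 1 otherwise.

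Draw a scenario from that problem with probability $\epsilon'>\epsilon$, and otherwise impose no constraint. The risk equals $\epsilon'$ when at most one constraint is drawn, or when exactly two are drawn and they have opposite signs. As $\epsilon'\downarrow\epsilon$, the probability of this event tends to $b_0+b_1+\frac12b_2$. □

## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 3rd edn. Wiley, Hoboken (2008)
2. Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351 (2026)
3. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**(3), 1211–1230 (2008)
4. Campi, M.C., Garatti, S.: Wait-and-judge scenario optimization. Math. Program. **167**(1), 155–189 (2018)
5. Frankl, P.: An extremal problem for two families of sets. Eur. J. Comb. **3**, 125–127 (1982)
6. Garatti, S., Campi, M.C.: Non-convex scenario optimization. Math. Program. (2024). https://doi.org/10.1007/s10107-024-02074-3
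7. Gärtner, B., Matoušek, J., Rüst, L., Škovroň, P.: Violator spaces: structure and algorithms. Discrete Appl. Math. **156**, 2124–2141 (2008)
8. Király, Z., Nagy, Z.L., Pálvölgyi, D., Visontai, M.: On families of weakly cross-intersecting set-pairs. Fundam. Inform. **117**, 189–198 (2012)
9. Pikhurko, O.: Constructions of Turán systems that are tight up to a multiplicative constant. arXiv:2406.07443 (2024)
10. Tuza, Z.: Inequalities for two set systems with prescribed intersections. Graphs Comb. **3**, 75–80 (1987)
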